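# The regret of online Bayesian shrinkage regression on smoothed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

OSLOG is an online regression algorithm that takes one reweighted ridge step towards the lasso at each trial. The convergence theory of its batch version assumes that the data have a density. We ask what this assumption buys online. Without it, we show that the regret can be linear, contrary to the published logarithmic guarantee. With it, there is a phase transition. Let an adaptive adversary choose bounded inputs and outcomes, smoothed at scales $\delta$ and $\sigma$. If the penalty satisfies $a\le\delta\sigma/e^2$, the expected regret is $O(\ln T)$. For every larger penalty, the worst expected regret is $\Theta(T/\ln^2T)$ once the range of the outcomes is large enough. The threshold is the same in every dimension. The slow phase is caused by adaptivity: for independent smoothed examples, whose distributions may change arbitrarily over time, the regret is logarithmic for every penalty.

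**Keywords** Online regression · Reweighted least squares · Smoothed analysis · Regret · Phase transition

## 1 Introduction

Given examples $(x_s,y_s)\in\mathbb R^n\times\mathbb R$, $s\le t$, the lasso [1] minimises

$$\Phi_t(w)=L_t(w)+2a\|w\|_1,\qquad L_t(w)=\sum_{s\le t}\ell_s(w),\qquad \ell_s(w)=(y_s-w'x_s)^2,\tag{1}$$

where $a>0$. The SLOG algorithm of Rajaratnam et al. [2] solves this problem by a sequence of ridge regressions, each with a penalty built from the previous solution. Jamil and Bouchachia [3] obtained the online algorithm OSLOG by taking one such step per trial. Put $M_t=\sum_{s\le t}x_sx_s'$ and $b_t=\sum_{s\le t}y_sx_s$. OSLOG starts from $w_0=(1,\dots,1)'$, predicts $\gamma_t=w_{t-1}'x_t$, and updates

$$w_t=A_t^{-1}b_t,\qquad A_t=M_t+aD_{t-1}^{-1},\qquad D_{t-1}=\operatorname{diag}(|w_{t-1,1}|,\dots,|w_{t-1,n}|).\tag{2}$$

A weight that reaches zero stays at zero. We assume $\|x_t\|_\infty\le R$ and $|y_t|\le Y$, and study the regret

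$$\mathrm{Reg}_T=\sum_{t\le T}(y_t-\gamma_t)^2-\inf_wL_T(w).$$

The analysis of SLOG in [2] assumes that the design has a density. In [3] that assumption is dropped, and a logarithmic guarantee is stated for arbitrary sequences. Theorem 4 below shows that this guarantee is false. It is then natural to restore the density and ask what the regret becomes. We use the following quantitative form of the assumption, in which $\mathcal F_t$ is generated by the first $t$ examples.

**Definition 1** Let $0<\delta\le R$ and $0<\sigma\le Y$. A random sequence of examples obeying the bounds $R,Y$ is a *smooth source* if, for all $t$ and $j$:

- given $\mathcal F_{t-1}$ and the other coordinates of $x_t$, the coordinate $x_{t,j}$ has a density bounded by $1/(2\delta)$;
- given $\mathcal F_{t-1}$ and $x_t$, the outcome $y_t$ has a density bounded by $1/(2\sigma)$.

For instance, an adversary who sees the past may choose the input and then the outcome, with independent uniform noise on $[-\delta,\delta]^n$ and $[-\sigma,\sigma]$ added to the two choices. No linear model is assumed. The answer turns on the number

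$$a_*=\delta\sigma/e^2 .$$

| Data | Penalty | Worst expected regret |
|---|---|---|
| Arbitrary | any $a$ | $\Omega(T)$ |
| Smooth | $a>a_*$, with $Y$ large enough | $\Theta(T/\ln^2T)$ |
| Smooth | $a\le a_*$ | $O(\ln T)$ |
| Smooth and independent | any $a$ | $O(\ln T)$ |

Logarithmic regret is classical for a fixed quadratic penalty, as in the aggregating algorithm for regression (AAR) [4, 5]. General bounds for changing regularisers [6] pay for the changes, and in (2) these can be exponentially large. Other sparse methods that take few steps per observation have been analysed under stochastic regression models [7, 8]. For reweighted least squares on a fixed data set, it is well known that zeros are absorbing but generically avoided [9, 10], and there are both convergence theorems [2, 11] and examples of failure [12]. None of these results controls (2) on changing data. To our knowledge, no valid sublinear regret bound for OSLOG was known.

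Smoothed analysis [13] was brought to general online learning in [14]. For well-chosen algorithms, adaptive smoothed data are almost as easy as i.i.d. data [15, 16]. The closest separation we know is due to Block et al. [17]. They exhibit classes of finite VC dimension on which empirical risk minimisation has error $\Omega(\sqrt T)$ for smoothed data, against $O(\ln T)$ for i.i.d. data. Our separation concerns a different algorithm. It is nearly linear in $T$, occurs for linear regression with i.i.d. inputs, and disappears at an explicit value of the tuning parameter.

The contributions are:

1. Upper bounds for every smooth source, including the critical penalty $a=a_*$ (Theorem 1).
2. Logarithmic regret at every penalty for independent examples (Theorem 2).
3. A matching lower bound of order $T/\ln^2T$, which also shows that $a_*$ is exact (Theorem 3 and Corollary 1).

Section 2 derives two recursions that govern OSLOG. Section 3 proves the guarantees, Section 4 proves the lower bounds, and Section 5 concludes.

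## 2 Derivation of the recursions

We track two quantities: the *depth* of a weight, which measures how close it is to zero on a logarithmic scale, and the *gap* between OSLOG and the lasso. Smoothness limits the average growth of the depth to

$$\alpha=\ln(a/a_*)$$

per trial. A gap of size $h$ can persist only by consuming depth at a rate of order $\ln h$. If $\alpha>0$, an adversary can store depth of order $T$ and spend it over $N\asymp T/\ln T$ trials, which yields regret of order $N^2/T$.

Throughout, $c,C,C_1,\dots$ are positive constants depending only on $n,a,R,Y,\delta,\sigma$. Unnumbered constants may change from line to line. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $s^+=\max(s,0)$, and $\|\cdot\|$ for the Euclidean norm.

Put $g_t=b_t-M_tw_t$. For a coordinate $j$, let $u$ minimise $u'A_tu$ subject to $u_j=1$, and put $z_{t,j}=u'b_t$. The numbers $z_{t,j}$ and $m_{t,j}$ in the next lemma correspond to the quality and sparsity factors of Tipping and Faul [18].

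**Lemma 1** *Suppose that no weight has vanished before trial $t$. Then*

$$w_{t,j}=\frac{|w_{t-1,j}|\,g_{t,j}}a=\frac{z_{t,j}}{m_{t,j}+a/|w_{t-1,j}|},\qquad \lambda_{\min}(M_t)\le m_{t,j}\le R^2t.\tag{3}$$

*In particular $|g_{t,j}|\le|z_{t,j}|$. Moreover,*

$$L_t(w_t)\le Y^2t,\qquad \|g_t\|_\infty\le RYt,\qquad \|w_t\|_\infty\le\max(1,Y^2t/a),\qquad aD_{t-1}^{-1}\succeq (c/t)I.\tag{4}$$

*Proof* The equation $A_tw_t=b_t$ reads $g_t=aD_{t-1}^{-1}w_t$, which is the first equality. The minimiser is $u=A_t^{-1}e_j/(A_t^{-1})_{jj}$, so $w_{t,j}=z_{t,j}/(u'A_tu)$. This is the second equality, with

$$m_{t,j}=\min_{u_j=1}\Big(u'M_tu+a\sum_{k\ne j}u_k^2/|w_{t-1,k}|\Big).$$

The bounds on $m_{t,j}$ follow from $\|u\|\ge1$ and from the choice $u=e_j$.

The vector $w_t$ minimises $L_t(w)+aw'D_{t-1}^{-1}w$. Comparison with $w=0$ gives $L_t(w_t)\le Y^2t$ and $w_{t,j}^2\le|w_{t-1,j}|Y^2t/a$. The last two claims of (4) follow by induction. The bound on $g_{t,j}=\sum_{s\le t}x_{s,j}(y_s-w_t'x_s)$ is the Cauchy–Schwarz inequality. □

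From here to the end of Section 3 the source is smooth. The next lemma is a standard effect of perturbing the inputs; compare [19]. Put $\mu=\delta^2/(9n)$.

**Lemma 2** *For $s\ge0$ and $m\ge1$,*

$$\mathbb P\big(\lambda_{\min}(M_{s+m}-M_s)<2\mu m\mid\mathcal F_s\big)\le Ce^{-cm}.$$

*Hence the event $G_t=\{\lambda_{\min}(M_{t-1})\ge\mu t\}\in\mathcal F_{t-1}$ satisfies $\mathbb P(G_t^c)\le Ce^{-ct}$.*

*Proof* A unit vector $u$ has a coordinate with $|u_j|\ge n^{-1/2}$. The conditional density of $u'x_t$ is therefore at most $\sqrt n/(2\delta)$, which gives $\mathbb E_{t-1}(u'x_t)^2\ge\delta^2/(3n)=3\mu$. Now apply the Azuma–Hoeffding inequality to each entry of $\sum_{t=s+1}^{s+m}(x_tx_t'-\mathbb E_{t-1}x_tx_t')$. □

**Remark 1** If $\mathbb EX_t^2$ grows at most polynomially, then $\sum_t\mathbb E[|X_t|\mathbf 1_{G_t^c}]\le C$ by the Cauchy–Schwarz inequality. We use this to discard the events $G_t^c$.

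Define the depth of the $j$th weight by

$$d_{t,j}=\ln\Big(1+\frac a{R^2(t+1)|w_{t,j}|}\Big).$$

Let $\varphi(s)=\ln(1+e^s)$. This function is increasing and 1-Lipschitz. Since $s^+\le\varphi(s)\le s^++e^{-|s|}$, it also satisfies $\varphi(s)^2\le s^2+2$.

**Lemma 3** *Almost surely no weight ever vanishes, and*

$$d_{t,j}\le\varphi\Big(d_{t-1,j}+\ln\frac a{|z_{t,j}|}\Big),\qquad \ln\frac a{|z_{t,j}|}\le\xi_{t,j}:=\alpha-2+\omega_t+\zeta_{t,j}.\tag{5}$$

*Here $\omega_t\in[0,Ct]$ is $\mathcal F_{t-1}$-measurable, and $\omega_t\le C/t$ on $G_t$. Given $\mathcal F_{t-1}$, the variable $\zeta_{t,j}\ge0$ is stochastically dominated by a sum of two independent standard exponential variables.*

*Proof* Assume inductively that $w_{t-1}$ has no zero entry. The matrix $\tilde A=A_t-x_tx_t'$ is $\mathcal F_{t-1}$-measurable. Let $u$ and $\tilde u$ minimise the quadratic forms of $A_t$ and $\tilde A$ among vectors with $j$th entry 1. Let $P$ be the inverse of $\tilde A$ with row and column $j$ deleted, padded with zeros. Subtracting the two optimality conditions gives $u-\tilde u=-(u'x_t)Px_t$. Hence

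$$|u'x_t|=\frac{|\tilde u'x_t|}{1+x_t'Px_t}\ge e^{-\omega_t}|\tilde u'x_t|,\qquad \omega_t:=\ln\Big(1+\frac{nR^2}{\lambda_{\min}(\tilde A)}\Big).$$

The bounds on $\omega_t$ follow from (4) and the definition of $G_t$.

Now $z_{t,j}=u'b_{t-1}+(u'x_t)y_t$, and $u$ is determined by $\mathcal F_{t-1}$ and $x_t$. Smoothness of the outcome gives

$$\mathbb P\big(e^{\omega_t}|z_{t,j}|\le s\mid\mathcal F_{t-1},x_t\big)\le\min\Big(1,\frac s{\sigma|\tilde u'x_t|}\Big).$$

Let $U_1,U_2$ be independent and uniform on $[0,1]$. Since $\tilde u_j=1$, smoothness of the input shows that $|\tilde u'x_t|$ stochastically dominates $\delta U_1$ given $\mathcal F_{t-1}$. Therefore $e^{\omega_t}|z_{t,j}|$ conditionally dominates $\delta\sigma U_1U_2$. In particular $z_{t,j}$, and so $w_{t,j}$, is almost surely nonzero. Take

$$\zeta_{t,j}=\Big(\ln\frac{\delta\sigma}{e^{\omega_t}|z_{t,j}|}\Big)^+ .$$

As $\ln(a/(\delta\sigma))=\alpha-2$, the second inequality of (5) follows. Finally, (3) gives

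$$e^{d_{t,j}}-1=\frac a{|z_{t,j}|}\cdot\frac{m_{t,j}+a/|w_{t-1,j}|}{R^2(t+1)}\le\frac a{|z_{t,j}|}\,e^{d_{t-1,j}},$$

which is the first inequality. □

**Remark 2** On $G_t$ we have $\mathbb E_{t-1}\xi_{t,j}\le\alpha+C/t$ and $\mathbb E_{t-1}\xi_{t,j}^2\le C$. Unconditionally, $\mathbb E\xi_{t,j}^4\le C$. Together with Minkowski's inequality and Remark 1, this yields

$$d_{t,j}\le d_{t-1,j}+|\xi_{t,j}|+1,\qquad \mathbb Ed_{t,j}^4\le C(t+1)^4,\qquad \mathbb E[d_{t-1,j}\xi_{t,j}]\le\alpha\,\mathbb Ed_{t-1,j}+C.\tag{6}$$

We turn to the gap. With $\Phi_t^*=\min_w\Phi_t(w)$, put

$$h_t=\sqrt{t\,(\Phi_t(w_t)-\Phi_t^*)},\qquad \Delta_t=t\|w_t-w_{t-1}\|.$$

By (4), $h_t\le Ct$ always.

**Lemma 4** *There is $C_1\ge1$ such that, on $G_t$,*

$$h_t^2+\mu\Delta_t^2\le(h_{t-1}+C_1)^2,\qquad h_t\le C(1+\|g_t\|_\infty).\tag{7}$$

*Furthermore,*

$$\mathbb E\,\mathrm{Reg}_T\le C\sum_{t=1}^T\frac{1+\mathbb Eh_{t-1}}t.\tag{8}$$

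*Proof* Work on $G_t$, so that $t\ge2$. For $s\in\{t-1,t\}$, let $v_s$ minimise $\Phi_s$. Both $v=v_s$ and $v=w_s$ satisfy $L_s(v)\le L_s(0)$, and hence $\|v\|\le2\|b_s\|/(\mu t)\le C$. The loss $\ell_t$ is $C$-Lipschitz on this ball. Strong convexity gives

$$\Phi_{t-1}(w)-\Phi_{t-1}^*\ge\mu t\|w-v_{t-1}\|^2,$$

so $\|w_{t-1}-v_{t-1}\|\le Ch_{t-1}/t$. Consequently $r_t:=\ell_t(w_{t-1})-\Phi_t^*+\Phi_{t-1}^*$ satisfies

$$\begin{aligned}r_t&=\ell_t(w_{t-1})-\ell_t(v_t)-\big(\Phi_{t-1}(v_t)-\Phi_{t-1}^*\big)\\&\le C\|w_{t-1}-v_{t-1}\|+C\|v_t-v_{t-1}\|-\mu t\|v_t-v_{t-1}\|^2\le C(1+h_{t-1})/t.\end{aligned}\tag{9}$$

Next we use the usual majorisation argument [9, 10]. The quadratic $L_t(w)+aw'D_{t-1}^{-1}w+a\|w_{t-1}\|_1$ lies above $\Phi_t$, agrees with it at $w_{t-1}$, and is minimised at $w_t$. Hence $\Phi_t(w_t)\le\Phi_t(w_{t-1})-\mu\Delta_t^2/t$. Subtracting $\Phi_t^*$ and multiplying by $t$ gives

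$$h_t^2+\mu\Delta_t^2\le h_{t-1}^2+\frac{h_{t-1}^2}{t-1}+tr_t\le h_{t-1}^2+C(1+h_{t-1}).$$

This proves the first part of (7). For the second, expansion of $L_t$ at $w_t$ shows that for every $w$,

$$\Phi_t(w_t)-\Phi_t(w)\le2(\|g_t\|+a\sqrt n)\|w-w_t\|-\mu t\|w-w_t\|^2\le\frac{(\|g_t\|+a\sqrt n)^2}{\mu t}.$$

Finally, $\mathrm{Reg}_T=\sum_{t\le T}r_t+(\Phi_T^*-\inf L_T)$. The last bracket is at most $2a\|M_T^{-1}b_T\|_1\le C$ on $G_T$, and at most $Y^2T$ always. Also $r_t\le\ell_t(w_{t-1})\le Ct^2$ always. Thus (8) follows from (9) and Remark 1. □

## 3 Analysis of the performance guarantee

Write

$$S_T=\sum_{t=0}^{T-1}\mathbb Eh_t,\qquad Z_T=\sum_{t=0}^{T-1}\sum_{j=1}^n\mathbb Ed_{t,j}.$$

The main step bounds the total gap by a small multiple of the total depth. It is a Foster–Lyapunov drift argument [20], with a potential that couples the two quantities.

**Lemma 5** *There is $C_2$ such that, for all $\kappa\in(0,1]$ and $T\ge1$,*

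$$S_T\le e^{C_2/\kappa}\,T+2\kappa^2\alpha^+Z_T.\tag{10}$$

*Proof* No constant in this proof depends on $\kappa$. For $h,p\ge0$ let

$$\psi(h,p)=p\max(p,h)=p^2+p(h-p)^+.$$

The function $\psi$ is nondecreasing in both arguments, and its slope in $p$ is at least $h$. The term $p(h-p)^+$ is continuous and piecewise smooth, with both partial derivatives at most $h$ in absolute value. Define

$$\Psi_t=h_t^2+\sum_j\psi(h_t,\kappa d_{t,j}).$$

Fix $t$ and work on $G_t$. Put

$$\bar h=h_{t-1}+C_1,\qquad \bar d_j=\varphi(d_{t-1,j}+\xi_{t,j}),\qquad \bar\Psi=\bar h^2+\sum_j\psi(\bar h,\kappa\bar d_j).$$

By (5) and (7), $h_t\le\bar h$ and $d_{t,j}\le\bar d_j$. Hence $\Psi_t\le\bar\Psi$ term by term.

*Step 1: the possible increase.* We have $|\bar d_j-d_{t-1,j}|\le|\xi_{t,j}|+1$ and $\bar d_j^2\le(d_{t-1,j}+\xi_{t,j})^2+2$. Therefore

$$\bar\Psi-\Psi_{t-1}\le2C_1\bar h+\sum_j\Big[\bar h\,(C_1+|\xi_{t,j}|+1)+\kappa^2\big(2d_{t-1,j}\xi_{t,j}+\xi_{t,j}^2+2\big)\Big].$$

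Since $\bar h\ge1$ is $\mathcal F_{t-1}$-measurable, Remark 2 gives

$$\mathbb E_{t-1}\bar\Psi-\Psi_{t-1}\le C_3\bar h+2\kappa^2(\alpha^++C/t)\sum_jd_{t-1,j}.\tag{11}$$

*Step 2: the forced decrease.* Let $\Lambda=C_3+1$. We claim that, for $B=e^{C/\kappa}$ with $C$ large enough,

$$\bar h\ge B\quad\Longrightarrow\quad\Psi_t\le\bar\Psi-\Lambda\bar h.\tag{12}$$

If $h_t\le\bar h-\Lambda$, then $h_t^2\le\bar h^2-\Lambda\bar h$ and (12) holds. Otherwise $h_t\ge\bar h/2$, and (7) gives $\mu\Delta_t^2\le2\Lambda\bar h$. It also gives a coordinate $j$ with $|g_{t,j}|\ge c\bar h\ge2a$. By (3) and the definition of the depth,

$$\Delta_t\ge t|w_{t-1,j}|\Big(\frac{|g_{t,j}|}a-1\Big)\ge c\,\bar h\,e^{-d_{t-1,j}}.$$

The two bounds on $\Delta_t$ force $d_{t-1,j}\ge\frac12\ln\bar h-C$.

Since $|z_{t,j}|\ge|g_{t,j}|\ge c\bar h$, the first inequality of (5) gives $d_{t,j}\le(d_{t-1,j}-\ln\bar h)^++C$. Since $\xi_{t,j}\ge\alpha-2$, we also have $\bar d_j\ge d_{t-1,j}-C$. Hence

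$$\bar d_j-d_{t,j}\ge\min(d_{t-1,j},\ln\bar h)-C\ge\tfrac12\ln\bar h-C\ge\Lambda/\kappa,$$

by the choice of $B$. It follows that $\psi(\bar h,\kappa\bar d_j)-\psi(\bar h,\kappa d_{t,j})\ge\Lambda\bar h$, which proves (12).

*Step 3: summation.* Whatever the size of $\bar h$, we now have $\Psi_t\le\bar\Psi-\Lambda\bar h+\Lambda B$. With (11), this gives on $G_t$

$$\mathbb E_{t-1}\big[\Psi_t-\Psi_{t-1}+h_{t-1}\big]\le\Lambda B+2\kappa^2(\alpha^++C/t)\sum_jd_{t-1,j}.$$

Take expectations and sum over $t\le T$. By (6) and Remark 1, the events $G_t^c$ contribute at most $C$, and the terms with $C/t$ contribute at most $CT$. Since $\Psi_T\ge0$ and $\Psi_0\le C$, we obtain (10). □

**Theorem 1** *For every smooth source and every $T\ge2$,*

$$\mathbb E\,\mathrm{Reg}_T\le\begin{cases}C\ln T,&a\le a_*,\\ C\,T/\ln^2T,&a>a_*.\end{cases}$$

*Proof* Grouping the trials of (8) into dyadic blocks gives

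$$\mathbb E\,\mathrm{Reg}_T\le C\ln T+C\sum_{1\le k\le1+\log_2T}2^{-k}S_{2^k}.\tag{13}$$

If $a\le a_*$, then $\alpha^+=0$, and (10) with $\kappa=1$ gives $S_T\le CT$.

If $a>a_*$, take $\kappa=\min(1,2C_2/\ln T)$. Since $Z_T\le CT^2$ by (6),

$$S_T\le CT^{3/2}+CT^2/\ln^2T\le CT^2/\ln^2T.$$

These bounds hold for every horizon. Substituting them in (13) proves the theorem. □

Above the threshold, depth accumulates when $z_{t,j}$ is held near zero. We now show that independent examples cannot hold it there. The difficulty is that $z_{t,j}$ depends nonlinearly on the whole past through the other weights. We deal with this by comparing it with finitely many least squares statistics.

We use the following result [21, Theorem 1.2]. If $X_i$ are independent with densities bounded by $f$, and $\sum_i\beta_i^2=1$, then $\sum_i\beta_iX_i$ has a density bounded by $\sqrt2f$.

**Theorem 2** *Suppose that the source is smooth and that the examples $(x_t,y_t)$ are independent, but not necessarily identically distributed. Then $\mathbb E\,\mathrm{Reg}_T\le C\ln T$ for every $a>0$ and $T\ge2$.*

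*Proof* By Theorem 1 we may assume $\alpha>0$. It suffices to prove

$$Z_T\le C(T+S_T).\tag{14}$$

Indeed, (10) with a small constant $\kappa$ then gives $S_T\le CT$, and (13) applies.

Fix $j$ and drop it from $d_{t,j}$, $z_{t,j}$, $\xi_{t,j}$ and $\zeta_{t,j}$. Put $Z=\sum_{t<T}\mathbb Ed_t$ and $K=\delta\sigma e^{4\alpha}$.

*Step 1: trials with $|z_t|\ge K$.* On these trials $\ln(a/|z_t|)\le\xi_t-4\alpha$. So (5) gives, on every trial,

$$d_t^2\le\big(d_{t-1}+\xi_t-4\alpha\mathbf 1\{|z_t|\ge K\}\big)^2+2.$$

By (6), $\mathbb Ed_t^2-\mathbb Ed_{t-1}^2\le2\alpha\,\mathbb Ed_{t-1}-8\alpha\,\mathbb E[d_{t-1}\mathbf 1\{|z_t|\ge K\}]+C$. Summation yields

$$\sum_{t\le T}\mathbb E\big[d_{t-1}\mathbf 1\{|z_t|\ge K\}\big]\le Z/4+CT.\tag{15}$$

*Step 2: comparison with least squares.* For $J\subseteq\{1,\dots,n\}\setminus\{j\}$, let $u^J$ minimise $u'M_tu$ among vectors supported on $J\cup\{j\}$ with $u_j=1$. If there are several minimisers, take the shortest. These vectors depend only on the inputs. Put

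$$\rho_t=\min_J|b_t'u^J|.$$

Suppose that $G_t$ holds and $|z_t|<K$. Take $J=\{k\ne j:|g_{t,k}|\le2a\}$ and $u=u^J$. Then $\mu t\|u\|^2\le u'M_tu\le R^2t$, so $\|u\|\le C$. Also $(M_tu)_k=0$ for $k\in J$, and hence

$$u'b_t=u'g_t+\sum_{k\notin J}(M_tu)_k\,w_{t,k}.$$

Here $|u'g_t|\le C$ and $|(M_tu)_k|\le Ct$. By (3), $t|w_{t,j}|\le K/\mu$. For $k\notin J\cup\{j\}$ we have $|w_{t,k}|\ge2|w_{t-1,k}|$, so $t|w_{t,k}|\le2\Delta_t$. Thus

$$\rho_t\le C(1+\Delta_t)\quad\text{on }G_t\cap\{|z_t|<K\}.\tag{16}$$

Now let $1\le m\le t$, and condition on $\mathcal F_{t-m}$ and on $x_{t-m+1},\dots,x_t$. The last $m$ outcomes are then independent, with densities at most $1/(2\sigma)$. This is the only use of independence. Their coefficients in $b_t'u^J$ are $x_s'u^J$, and the squares of these sum to at least $\lambda_{\min}(M_t-M_{t-m})$. Lemma 2, the density bound from [21] and a union bound over $J$ give

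$$\mathbb P(\rho_t\le r\mid\mathcal F_{t-m})\le Cr/\sqrt m+Ce^{-cm}\qquad(r>0).\tag{17}$$

*Step 3: a large depth rarely coincides with a small $\rho_t$.* Set $d_s=0$ for $s<0$, and let $\Omega=\sum_{s\ge1}\omega_s\mathbf 1_{G_s^c}$. Minkowski's inequality gives $\mathbb E\Omega^2\le C$. By (6),

$$d_{t-1}-d_{t-m}\le Cm+\Omega+\sum_{\max(0,t-m)<s<t}\zeta_s .$$

Since $\mathbb E_{s-1}e^{\zeta_s/2}\le4$, the last sum exceeds $4m$ with probability at most $(4/e^2)^m$. So there is $C_4$ such that

$$\mathbb P(d_{t-1}-d_{t-m}>C_4m)\le C/m^2\qquad(t,m\ge1).\tag{18}$$

By (17), we can fix $\varepsilon>0$ and a power of two $m_0$ such that

$$\mathbb P(\rho_t^2\le4C_4\varepsilon m\mid\mathcal F_{t-m})\le1/32\qquad(m_0\le m\le t).$$

Let $m$ range over the powers of two that are at least $m_0$. If $d_{t-1}\ge2C_4m_0$, then $2C_4m\le d_{t-1}<4C_4m$ for one such $m$. In that case either the event in (18) occurs, or $d_{t-m}\ge C_4m$, which forces $m\le t$. Therefore

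$$\mathbb E\big[d_{t-1}\mathbf 1\{\rho_t^2\le\varepsilon d_{t-1}\}\big]\le2C_4m_0+\sum_m4C_4m\Big(\frac C{m^2}+\frac{\mathbb P(d_{t-m}\ge C_4m)}{32}\Big).$$

Sum over $t$ and use $\sum_mC_4m\,\mathbf 1\{d_s\ge C_4m\}\le2d_s$. This gives

$$\sum_{t\le T}\mathbb E\big[d_{t-1}\mathbf 1\{\rho_t^2\le\varepsilon d_{t-1}\}\big]\le Z/4+CT.\tag{19}$$

*Step 4: the remaining trials.* On $G_t$, a trial counted in neither (15) nor (19) has $d_{t-1}<\rho_t^2/\varepsilon\le C(1+\Delta_t^2)$, by (16). Summing the first inequality of (7), and using Remark 1 to complete the telescoping sum, gives

$$\sum_{t\le T}\mathbb E[\Delta_t^2\mathbf 1_{G_t}]\le C(T+S_T).$$

The events $G_t^c$ contribute at most $C$ to $Z$. Altogether $Z\le Z/2+C(T+S_T)$. Summing over $j$ proves (14). □

## 4 Tightness of the guarantee

Let $V_T$ be the supremum of $\mathbb E\,\mathrm{Reg}_T$ over all smooth sources with the given $n,R,Y,\delta,\sigma$.

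**Theorem 3** *Let $Y>2\sigma$, and put*

$$p=\frac\sigma{Y-\sigma},\qquad \alpha_p=\ln\frac a{a_*}-p\,(2-\ln p).$$

*If $\alpha_p>0$, then for every $n\ge1$,*

$$\liminf_{T\to\infty}\frac{\ln^2T}T\,V_T\ge\frac{(Y-\sigma)^2\alpha_p^2}4.$$

*This holds even for sources whose inputs are i.i.d. uniform on $[-\delta,\delta]^n$.*

*Proof* Take such inputs, and independent noise variables $\eta_t$ uniform on $[-\sigma,\sigma]$. In this proof a tilde denotes a vector with its first coordinate deleted; for $n=1$ the corresponding terms are zero.

Fix a small $\theta>0$ such that $U:=Y-\sigma-\theta\ge\sigma+\theta$. Put $K=\delta(\sigma+\theta)$ and

$$W_t=\begin{cases}|x_{t,1}|\,(|\eta_t|+\theta),&|x_{t,1}|\ge K/U,\\K,&\text{otherwise.}\end{cases}$$

The $W_t$ are i.i.d. and lie in $[K\theta/U,K]$. As $\theta\to0$,

$$\mathbb E\ln W_t\to\ln(\delta\sigma)+\int_p^1(\ln s-1)\,ds=\ln a_*+p\,(2-\ln p).$$

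Hence $\nu:=\ln a-\mathbb E\ln W_t$ tends to $\alpha_p$, and we may assume $\nu>0$. Fix $\varepsilon\in(0,\nu/2)$. Constants may now also depend on $\theta$ and $\varepsilon$.

For large $T$, put $N=\lfloor(\nu-2\varepsilon)T/\ln T\rfloor$ and $T_1=T-N$. Writing $[\,\cdot\,]_U$ for clipping to $[-U,U]$, define

$$y_t=\begin{cases}\big[-b_{t-1,1}/x_{t,1}\big]_U-\theta\operatorname{sign}(\tilde b_{t-1}'\tilde x_t)+\eta_t,&t\le T_1,\\U\operatorname{sign}(x_{t,1})+\eta_t,&t>T_1.\end{cases}$$

This is a smooth source with $|y_t|\le Y$.

*Step 1: $b_t$ stays small up to $T_1$.* For $t\le T_1$,

$$|b_{t,1}|\le(|b_{t-1,1}|-U|x_{t,1}|)^++|x_{t,1}|(|\eta_t|+\theta).$$

Since $U\ge\sigma+\theta$, the right side is at most $\max(|b_{t-1,1}|,K)$. By induction $|b_{t,1}|\le K$, and the same inequality then gives $|b_{t,1}|\le W_t$.

The vector $\tilde x_t$ is centred and independent of $(x_{t,1},\eta_t)$. Therefore

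$$\mathbb E_{t-1}\|\tilde b_t\|^2\le\|\tilde b_{t-1}\|^2-2\theta\,\mathbb E_{t-1}|\tilde b_{t-1}'\tilde x_t|+C\le\|\tilde b_{t-1}\|^2-c\|\tilde b_{t-1}\|+C.$$

Summing, we find that for $1\le m\le T_1$,

$$\mathbb E\|b_m\|\le C\sqrt m,\qquad\sum_{t\le m}\mathbb E\|b_t\|\le Cm.\tag{20}$$

*Step 2: the first weight becomes exponentially small.* Let $q_t=\sum_{s\le t}x_{s,1}\tilde x_s$, and let $Q_t$ be $A_t$ without its first row and column. Then $z_{t,1}=b_{t,1}-q_t'Q_t^{-1}\tilde b_t$. By (4), for $t\le T_1$,

$$|z_{t,1}|\le W_t+\tau_t,\qquad \tau_t:=\frac{\|q_t\|\,\|\tilde b_t\|}{\max(\lambda_{\min}(M_t),c/t)}\le Ct^3.$$

By Hoeffding's inequality and Lemma 2, the event $G_t\cap\{\|q_t\|\le t^{3/4}\}$ fails with probability at most $Ce^{-c\sqrt t}$. On this event $\tau_t\le Ct^{-1/4}\|b_t\|$. Summation by parts with (20) gives $\sum_{t\le T_1}\mathbb E\tau_t\le CT^{3/4}$. Since $W_t\ge c$, (3) implies

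$$\ln|w_{T_1,1}|\le\sum_{t\le T_1}\ln\frac{|z_{t,1}|}a\le\sum_{t\le T_1}\ln\frac{W_t}a+C\sum_{t\le T_1}\tau_t.$$

By the law of large numbers and Markov's inequality, the event $E=\{\ln|w_{T_1,1}|\le-(\nu-\varepsilon)T\}$ has probability tending to 1.

By (3) and (4), each later trial multiplies $|w_{t,1}|$ by at most $RYT/a$. The choice of $N$ therefore ensures that, on $E$ and for large $T$,

$$|w_{t,1}|\le e^{-\varepsilon T/2}\qquad(T_1\le t\le T).\tag{21}$$

*Step 3: the regret.* Comparison with the best multiple of $e_1$ gives

$$\mathrm{Reg}_T\ge\frac{b_{T,1}^2}{\delta^2T}-2\sum_{t\le T}\gamma_ty_t.\tag{22}$$

On $G_t$ we have $\|w_{t-1}\|\le\|b_{t-1}\|/(\mu t)$. Hence (20) and Remark 1 give $\sum_{t\le T_1}\mathbb E|\gamma_ty_t|\le C\ln T$.

For $t>T_1$, we have $\mathbb E_{t-1}[\gamma_ty_t]=w_{t-1,1}U\delta/2$ and $\|b_{t-1}\|\le\|b_{T_1}\|+CN$. By (4), (20) and (21),

$$\mathbb E|w_{t-1,1}|\le e^{-\varepsilon T/2}+\frac{C\big(\sqrt T+N\,\mathbb P(E^c)\big)}T+CTe^{-cT}=o(N/T),$$

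uniformly in these $t$. Finally, $\mathbb Eb_{T,1}\ge NU\delta/2-K$. Jensen's inequality in (22) now yields

$$\mathbb E\,\mathrm{Reg}_T\ge(1-o(1))\frac{U^2N^2}{4T}=(1-o(1))\frac{U^2(\nu-2\varepsilon)^2}4\cdot\frac T{\ln^2T}.$$

Let $\varepsilon\to0$ and then $\theta\to0$. □

**Corollary 1** *Fix $n,R,\delta,\sigma$. Then $V_T=O(\ln T)$ for every outcome bound $Y$ if and only if $a\le\delta\sigma/e^2$. For each larger $a$, we have $V_T=\Theta(T/\ln^2T)$ for all sufficiently large $Y$. If $a\ge\delta\sigma$, every $Y>2\sigma$ is large enough.*

*Proof* The quantity $p(2-\ln p)$ tends to 0 as $Y\to\infty$, and it is less than 2 for $p<1$. Apply Theorems 1 and 3. □

**Remark 3** It is suggested in [3] that the update be repeated within a trial to increase sparsity. Theorem 3 holds unchanged for any fixed number $k$ of reweighting passes per trial. The bounds (4) and $|z_{t,1}|\le W_t+\tau_t$ hold for each pass. So the bounds on the fall and on the later rise of $\ln|w_{t,1}|$ are both multiplied by $k$, and (21) remains true.

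**Remark 4** The same threshold governs how fast a weight can vanish. If $a\le a_*$, then (5) and (6) give $\mathbb Ed_{t,j}^2\le C(t+1)$, so no smooth source makes a weight decay exponentially. If $a>a_*$ and $Y$ is large, the first phase of the construction above does so.

For comparison, the cumulative loss of AAR is at most [4]

$$\inf_w\big(L_T(w)+a\|w\|^2\big)+nY^2\ln(1+TR^2/a).$$

The least squares solution is bounded on $G_T$. Hence AAR has expected regret $O(\ln T)$ for every smooth source and every $a$, and the slow phase is due to the reweighting.

It remains to show that smoothness cannot simply be dropped.

**Theorem 4** *Let $n=R=Y=1$ and $a>0$. For all large $m$ there is a sequence of length $T=3m$ on which every weight is positive, $\min(w_{T-1},w_T)\ge1/(1+2e^a)$, and*

$$L_T(1)\le1,\qquad\sum_{t\le T}(y_t-\gamma_t)^2\ge T/12.$$

*Proof* Take $x_t=1$, $y_1=m^{-2m}$, and $y_t=1$ for $t\ge2$. Clearly $L_T(1)\le1$. The reciprocals $v_t=1/w_t$ obey $v_t=(av_{t-1}+t)/b_t$. Thus $v_1=(a+1)m^{2m}$ and

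$$\frac at\,v_{t-1}\le v_t\le\frac a{t-1}\,v_{t-1}+2\qquad(t\ge2).$$

For $1\le t\le m$, the lower bound gives $v_t\ge(m\min(a,1))^m\ge2$. Each of the trials $2,\dots,m+1$ therefore costs at least $1/4$.

The upper bound gives $v_t\le v_1a^{t-1}/(t-1)!+2e^a$. By Stirling's formula, the first term is below 1 for $t\in\{3m-1,3m\}$ and large $m$. □

**Remark 5** Theorem 2 of [3] bounds the loss of OSLOG by

$$\inf_w\big(L_T(w)+aw'D_{T-1}^{-1}w\big)+Y^2\ln\det A_T+O(1).$$

On the sequence above this expression is $O(\ln T)$, while the loss is linear. The argument in [3] applies the Bayesian mixture identity, which holds for a fixed prior, to a prior that changes at every trial.

## 5 Conclusion

We have determined what bounded densities buy for OSLOG. The regret is logarithmic against adaptive smooth data when $a\le\delta\sigma/e^2$, and against independent smooth data for every $a$. Above the threshold, an adaptive adversary with a large enough outcome range forces regret of order $T/\ln^2T$, and cannot force more.

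The threshold is exact for guarantees that hold for every $Y$. For one fixed $Y>2\sigma$, our results leave open the window $a_*<a\le a_*(e^2/p)^p$, which closes as $\sigma/Y\to0$. The dimension was held fixed, and we have not optimised the dependence of the constants on it. Finding that dependence, and the leading constant in the slow phase, are natural next questions.
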